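# SHORT PROOFS OF TSIREL'SON'S THEOREMS ON THE MAXIMUM LIKELIHOOD ESTIMATE OVER A CONVEX SET

Claude

*Autonomous unpublished manuscript*

Tsirel'son announced in [2], and proved in [3], four theorems on the maximum likelihood estimate (MLE) of a Gaussian location parameter lying in a convex set of locally finite Gaussian width. Two of them bound the dimension of the face containing the estimate. The other two bound the distance between the estimates given by correlated observations. Here all four are derived from one inequality for polytopes, which is proved by integration by parts. The argument uses no curvature integrals, no Alexandrov–Fenchel inequality, and no lemma from [1]–[3].

The statements below are taken from their proofs in [3], since the text of [2] was not available to me. Two restrictions have to be made explicit. The local dimension bound is proved for $k\ge e^{1/6}C_2^2$, whereas [3] has $k>C_2^2$. In infinite dimensions the dimension bounds are proved on the event that the likelihood attains its supremum, a property also used in the proof in [3]. If either restriction is dropped, the assertion is false (Remarks 3 and 4).

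Let $\gamma$ be a centered Gaussian measure on $E$ with separable Cameron–Martin space $E_0$. Let $\langle\eta,x\rangle$ be the measurable linear functional associated with $\eta\in E_0$. Throughout, $X,Y$ are independent with law $\gamma$, the set $V\subset E_0$ is closed and convex, $\theta\in V$, $\sigma>0$, and the observation is $\xi=\theta+\sigma X$. Choose a dense sequence in $V$ starting at $\theta$. Let $V_m$ be the convex hull of its first $m$ terms, and let $D=\bigcup V_m$. Put

$$\mathcal M_1(V)=\mathbf E\sup_{\eta\in D}\langle\eta,X\rangle,\qquad L(\eta,x)=\langle\eta,x\rangle-\tfrac12\|\eta\|^2,\qquad \varphi(x)=\sup_{\eta\in D}L(\eta,x).$$

We always assume that $\mathcal M_1(V\cap B(\theta,1))\le C_2$ with $0<C_2<\infty$, where $B(\theta,r)$ is the closed ball. By convexity, the supremum of $\langle\eta-\theta,\xi\rangle$ over $D\cap B(\theta,r)$ grows at most linearly in $r$. Hence $\varphi(\xi)<\infty$ almost surely, and likewise

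$$\mathcal M_1(V\cap B(\theta,r))\le rC_2\qquad(r\ge1).\tag{1}$$

The identity $L(t\eta+(1-t)\zeta,x)=tL(\eta,x)+(1-t)L(\zeta,x)+\frac12t(1-t)\|\eta-\zeta\|^2$ shows that all maximizing sequences converge to the same point. This point is the MLE $\hat\theta(x)$; another choice of $D$ changes it only on a null set. Letting $\zeta$ run through a maximizing sequence and then $t\to0$, we get

$$L(\eta,x)\le\varphi(x)-\tfrac12\|\eta-\hat\theta(x)\|^2\qquad(\eta\in D).\tag{2}$$

**THEOREM 1.** *Let $V\subset\mathbb R^n$ be a convex polyhedron, and let $F_k$ be the union of the relative interiors of its $k$-dimensional faces.*

(a) *If $\mathcal M_1(V)\le C$, then $\mathbf P\{\hat\theta(\xi)\in F_k\}\le (C/\sigma)^k/k!$.*

(b) *If $k\ge e^{1/6}C_2^2$ and $\sigma^2k\log(k/C_2^2)\ge1$, then*

$$\mathbf P\{\hat\theta(\xi)\in F_k\cup\dots\cup F_n\}\le2\Big(\frac{e^2C_2^2}{k}\log\frac{k}{C_2^2}\Big)^{k/2}.\tag{3}$$

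The next statement combines Theorems 2 and 4 of [2], which are its finite- and infinite-dimensional cases.

**THEOREM 2.** *Let $0\le\rho<1$, $u>0$, $\xi_1=\theta+\sigma X$ and $\xi_2=\theta+\sigma(\rho X+\sqrt{1-\rho^2}\,Y)$. Then*

$$\mathbf P\Big\{\frac{\|\hat\theta(\xi_1)-\hat\theta(\xi_2)\|}{\sqrt{\sigma(1-\rho)}}\ge q\Big\}\le e^{-u}$$

*in each of the following cases:*

(a) *$\mathcal M_1(V)\le C$ and $q=3\sqrt{\sigma u+2C}$;*

(b) *$q=3\sqrt{\sigma(u+3)+2C_2r}$, where $r=\max\{1,\sigma(\sqrt{2(u+3)}+C_2)\}$.*

For the last theorem, $\langle\eta,x\rangle$ must be defined for all $\eta\in V$ at once. We allow any jointly measurable version which, for $x$ in a linear subspace of full measure, is bilinear and separable. Separable means that each $\eta\in V$ is a limit of points of $D$ along which $\langle\cdot,x\rangle$ tends to $\langle\eta,x\rangle$. Then (2) holds for all $\eta\in V$.

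Let $K(\eta)$ be the supremum of the dimensions of balls centered at $\eta$ and contained in $V$. Put $\kappa(x)=K(\hat\theta(x))$ if $L(\hat\theta(x),x)=\varphi(x)$, and $\kappa(x)=0$ otherwise. In finite dimensions $\kappa=K(\hat\theta)$. The same holds almost surely for the continuous version whenever the bounded parts of $V$ are GC-sets.

**THEOREM 3.** (a) *If $\mathcal M_1(V)\le C$, then for all $a>0$ and $k\ge1$*

$$\mathbf E\,e^{a\kappa(\xi)}\le\exp(e^aC/\sigma),\qquad \mathbf P\{\kappa(\xi)\ge k\}\le\Big(\frac{eC}{\sigma k}\Big)^k.$$

(b) *Under the conditions on $k$ in Theorem 1(b), $\mathbf P\{\kappa(\xi)\ge k\}$ does not exceed the right-hand side of* (3).

In [3] the factor 2 in (3) is 10, and the proof of Theorem 2(a) requires $\rho\ge1/2$ and $1-\rho\le\sigma/(5C)$.

Replacing $V$ by $(V-\theta)/\sigma$ reduces each part (a) to the case $\theta=0$, $\sigma=1$, with $C/\sigma$ in place of $C$.

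We treat polytopes first. In $\mathbb R^n$ with the standard Gaussian measure, $\hat\theta(x)$ is the point of $V$ nearest to $x$. For a face $F$ of a polytope $V$, let $N_F$ be its normal cone and $\Pi_F$ the orthogonal projector onto its direction space. The cells $\operatorname{relint}F+N_F$ partition $\mathbb R^n$. On such a cell $\hat\theta(\eta+y)=\eta$, and in its interior the derivative of $\hat\theta$ is $\Pi_F$.

**LEMMA 1.** *If $V\subset\mathbb R^n$ is a polytope containing $0$, then*

$$\mathbf P\{\hat\theta(X)\in F_k\}\le\frac{\mathcal M_1(V)^k}{k!},\qquad \mathbf E\,e^{\varphi(X)}\le e^{\mathcal M_1(V)}.$$

*Proof.* Let $h(y)=\max_{\eta\in V}\langle\eta,y\rangle$. Define measures $\mu_k$, with total masses $m_k$, by

$$\int g\,d\mu_k=(2\pi)^{-n/2}\sum_{\dim F=k}\operatorname{vol}_k(F)\int_{N_F}g(y)e^{-\|y\|^2/2}\,dy.$$

Here $dy$ is $(n-k)$-dimensional Lebesgue measure, and a point has zero-dimensional volume 1. The normal cones of the vertices tile $\mathbb R^n$, so $m_0=1$. We shall show that

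$$(k+1)m_{k+1}=\int h\,d\mu_k\le\mathcal M_1(V)\,m_k.\tag{4}$$

For $t>0$ write $x=\eta+y$, where $\eta=\eta(x)$ is the point of $tV$ nearest to $x$. Put $w(x)=(2\pi)^{-n/2}e^{-\|y\|^2/2}$. The gradient of $\frac12\operatorname{dist}^2(x,tV)$ is $y$, so $\nabla w=-yw$. Hence every Lipschitz vector field $U$ satisfies

$$\int_{\mathbb R^n}\big(\operatorname{div}U-\langle U,y\rangle\big)\,w\,dx=0.\tag{5}$$

The cells of $tV$ are $\operatorname{relint}(tF)+N_F$. Integrating a function of $y$ over such a cell produces the factor $t^{\dim F}\operatorname{vol}(F)$. We use (5) twice, each time comparing coefficients of powers of $t$.

First take $U=\eta$. On the cell of a $k$-dimensional face, $\operatorname{div}U=k$ and $\langle U,y\rangle=th(y)$. Thus

$$\sum_kt^k\Big(km_k-t\int h\,d\mu_k\Big)=0,$$

which gives the equality in (4).

Next take $U=(\nabla f)(y)$, where $f$ is smooth and convex with bounded Hessian. On the cell of $F$ we have $\operatorname{div}U=\Delta f(y)-\operatorname{tr}(\Pi_FD^2f(y))$. The coefficient of $t^k$ in (5) therefore gives

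$$\int\big(\Delta f-\langle y,\nabla f\rangle\big)d\mu_k=(2\pi)^{-n/2}\sum_{\dim F=k}\operatorname{vol}_k(F)\int_{N_F}\operatorname{tr}(\Pi_FD^2f)\,e^{-\|y\|^2/2}dy\ \ge0.$$

Apply this to $f_s(y)=\mathbf E\,h(e^{-s}y+\sqrt{1-e^{-2s}}\,X)$, $s>0$. These functions are smooth and convex. Since $h$ is Lipschitz, their gradients and Hessians are bounded, uniformly for $s$ away from 0. They solve the Ornstein–Uhlenbeck equation $\partial_sf_s=\Delta f_s-\langle y,\nabla f_s\rangle$. Consequently $\int f_s\,d\mu_k$ is nondecreasing in $s$. Its limits at $0$ and $\infty$ are $\int h\,d\mu_k$ and $\mathcal M_1(V)m_k$, and (4) follows.

By induction $m_k\le\mathcal M_1(V)^k/k!$. Now let $t=1$, so that $m_k$ is the integral of $w$ over $\{\hat\theta\in F_k\}$. We have $\varphi(x)=\frac12\|x\|^2-\frac12\|y\|^2$, and $\varphi\ge0$ because $0\in V$. Hence $w\,dx=e^\varphi d\gamma\ge d\gamma$. Therefore $\mathbf P\{\hat\theta(X)\in F_k\}\le m_k$ and $\mathbf Ee^{\varphi(X)}=\sum m_k\le e^{\mathcal M_1(V)}$. ∎

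*Proof of Theorem 1(a).* A polyhedron with $\mathcal M_1(V)<\infty$ is bounded, so Lemma 1 applies after normalization. ∎

*Remark 1.* The measure $e^\varphi d\gamma$ and its comparison with $\gamma$ come from [2], [3]. The number $m_k$ is the $k$th intrinsic volume of $V/\sqrt{2\pi}$, and the equality in (4) is a classical formula for area measures in Gaussian form. The bound $m_k\le m_1^k/k!$ is due to Chevet [4] and McMullen [5]. It is quoted in [3], and its usual proof rests on the Alexandrov–Fenchel inequality; see [6], [7]. The summed bound has short proofs (see the appendix of [8]), but recovering $m_k$ from it loses a factor of order $\sqrt k$. Interpolation along the Ornstein–Uhlenbeck semigroup is standard, and monotonicity along flows has been used for quermassintegrals, for example in [9]. I have not seen the above proof of (4) elsewhere.

From now on the dimension is arbitrary. The following lemma reduces each part (b) to the corresponding part (a).

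**LEMMA 2.** *Let $r\ge1$. Outside an event of probability at most $\exp(-\frac12(r/\sigma-C_2)_+^2)$, we have $\|\hat\theta(\xi)-\theta\|<r$, and the sets $V$ and $V\cap B(\theta,r)$ give the same values of $\hat\theta(\xi)$, $\varphi(\xi)$ and $\kappa(\xi)$.*

*Proof.* Take $\theta=0$, and let $S=\sup\{\langle\eta,X\rangle:\eta\in D,\ \|\eta\|\le r\}$. Apply the second inequality of Lemma 1 to $aP$, where $a>0$ and $P\ni0$ is a polytope in $D\cap B(0,r)$. By (1) and monotone convergence,

$$\mathbf E\exp(aS-a^2r^2/2)\le\exp(arC_2).$$

If $r/\sigma>C_2$, Markov's inequality with $ar=r/\sigma-C_2$ gives $\mathbf P\{\sigma S\ge r^2\}\le\exp(-\frac12(r/\sigma-C_2)^2)$. Otherwise there is nothing to prove.

Suppose that $\sigma S<r^2$, and let $\eta_m$ maximize $L(\cdot,\xi)$ on $V_m$. Since $V_m$ contains the segment $[0,\eta_m]$, we have $\langle\eta_m,\xi\rangle\ge\|\eta_m\|^2$. If $\|\eta_m\|\ge r$, the point $r\eta_m/\|\eta_m\|$ would give $\sigma S\ge r^2$. Hence $\|\eta_m\|<r$, and then $\|\eta_m\|^2\le\sigma S$. So $(\eta_m)$ is a maximizing sequence for both sets, and its limit lies in the open ball, where the two sets have the same function $K$. ∎

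The next lemma yields both remaining theorems. Write $X_t=X\cos t+Y\sin t$.

**LEMMA 3.** *Let $0\in V$ and $\mathcal M_1(V)\le C$. Then, for $\alpha>0$ and $0<c<1/2$,*

$$\mathbf E\exp\Big(\frac c{\alpha^2}\|\hat\theta(X_\alpha)-\hat\theta(X)\|^2\Big)\le\exp\frac C{\sqrt{1-2c}}.$$

*Proof.* First let $V$ be a polytope, and work in its linear span. Let $\Pi(x)=\Pi_F$ on the cell of $F$. The map $\hat\theta$ is Lipschitz. By Fubini's theorem, almost surely $X_t$ is interior to a cell for almost all $t$. Hence

$$\frac{\hat\theta(X_\alpha)-\hat\theta(X)}\alpha=\frac1\alpha\int_0^\alpha\Pi(X_t)X_t'\,dt.$$

For each $t$, the pair $(X_t,X_t')$ has the same law as $(X,Y)$. On the event $\hat\theta(X)\in F_k$, the conditional law of $\|\Pi(X)Y\|^2$ given $X$ is $\chi_k^2$. By Jensen's inequality and Lemma 1, the expectation to be estimated is at most

$$\mathbf E\,e^{c\|\Pi(X)Y\|^2}=\sum_k\mathbf P\{\hat\theta(X)\in F_k\}(1-2c)^{-k/2}\le\exp\frac C{\sqrt{1-2c}}.$$

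For general $V$, apply this to $V_m$. The estimates over $V_m$ form a maximizing sequence, so they converge to $\hat\theta$ almost surely. Fatou's lemma completes the proof. ∎

*Remark 2.* Integration along the arc $X_t$ is the device of Maurey and Pisier [10]. In [3] the path is a chord, whose velocity is correlated with its position; this is the source of the condition $1-\rho\le\sigma/(5C)$ there. In Lemma 2, the tail bound for $S$ is Gaussian concentration, derived as in Vitale [11], and localization by convexity is familiar from least squares (compare [12]). That lemma replaces the summation over shells in [3, Lemma 4].

*Proof of Theorem 3. First step.* We prove (a) for $\theta=0$, $\sigma=1$ by letting $\alpha\to0$ in Lemma 3. As in [3], the idea is to detect a face by a small Gaussian perturbation. Put

$$\eta=\hat\theta(X),\qquad d_\alpha=\hat\theta(X_\alpha)-\eta,\qquad s=\varphi(X)+\tfrac12\|\eta\|^2,$$

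$$R_\alpha=\varphi(X_\alpha)-s\cos\alpha-\langle\eta,Y\rangle\sin\alpha+\tfrac12\|\eta\|^2.$$

If $(\eta_m)$ is a maximizing sequence for $X$, then $\langle\eta_m,X\rangle\to s$, so $0\le\mathbf Es\le C$. Also $\varphi(X_\alpha)-L(\eta_m,X_\alpha)\to R_\alpha$ in probability, so $R_\alpha\ge0$. Since $X_\alpha$ has the law of $X$,

$$\mathbf ER_\alpha=(1-\cos\alpha)\mathbf Es\le C\alpha^2/2.$$

Therefore $R_\alpha/\alpha\to0$ almost surely along $\alpha=2^{-j}$.

Now fix $X$ and an integer $k$ with $1\le k\le\kappa(X)$. There are a $k$-dimensional subspace $H$ and an $\varepsilon>0$ such that $\eta+z\in V$ for all $z\in H$ with $\|z\|\le\varepsilon$. The supremum of $L(\cdot,X)$ is attained at $\eta$. Hence $\langle\eta,X\rangle=s$, and $\langle z,X\rangle=\langle z,\eta\rangle$ on $H$. Substituting $\eta+z$ and $X_\alpha$ into (2) and expanding, we obtain

$$\big\langle z,\ Y\sin\alpha-(1-\cos\alpha)\eta-d_\alpha\big\rangle\le R_\alpha-\tfrac12\|d_\alpha\|^2\le R_\alpha.$$

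Maximize over $z$ and divide by $\varepsilon\alpha$. It follows that $P_Hd_\alpha/\alpha\to P_HY$ along $\alpha=2^{-j}$, where $P_H$ denotes projection onto $H$. The vector $P_HY$ is standard Gaussian in $H$, so

$$\mathbf E\Big[\liminf_{j\to\infty}\ \exp\big(c\|d_\alpha\|^2/\alpha^2\big)\ \Big|\ X\Big]\ge(1-2c)^{-k/2}.$$

This holds for every finite $k\le\kappa(X)$, trivially so for $k=0$. Fatou's lemma and Lemma 3, with $e^a=(1-2c)^{-1/2}$, now give $\mathbf Ee^{a\kappa(X)}\le\exp(e^aC)$. The tail bound follows from Markov's inequality with $e^a=k/C$; it is trivial if $k\le C$.

*Second step.* By Lemma 2, (1) and part (a), for every $r\ge1$

$$\mathbf P\{\kappa(\xi)\ge k\}\le\Big(\frac{eC_2r}{\sigma k}\Big)^k+\exp\Big(-\frac12\Big(\frac r\sigma-C_2\Big)_+^2\Big).\tag{6}$$

Put $\lambda=\log(k/C_2^2)$, so that the right-hand side of (3) is $2(\lambda e^{2-\lambda})^{k/2}$. For $1/6\le\lambda\le1$ this exceeds 1. For $\lambda\ge1$, take $r=\sigma\sqrt{k\lambda}\ge1$, as in [3]. The first term in (6) then equals $(\lambda e^{2-\lambda})^{k/2}$. The second is no larger, because

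$$(r/\sigma-C_2)_+^2=k\big(\sqrt\lambda-e^{-\lambda/2}\big)^2\ge k(\lambda-2).$$

This proves (b). ∎

*Proof of Theorem 1(b).* For a polyhedron, $K=k$ on $F_k$, so this is a case of Theorem 3(b). ∎

*Remark 3.* The condition $k>C_2^2$ is not sufficient for (3), even with the factor 10. Take $V=\mathbb R^k$ and $C_2=\mathbf E\|X\|$. Then $k-1\le C_2^2<k$, and $\sigma^2k\log(k/C_2^2)\ge1$ for large $\sigma$. The probability in (3) equals 1, while the claimed bound is at most $10(e^2/(k-1))^{k/2}$, which is below 1 for $k=20$. The inequality asserted for all $a>1$ in the second step of the proof of Theorem 1 in [3] fails near $a=1$.

*Remark 4.* One cannot replace $\kappa$ by $K(\hat\theta)$ for every $V$ with $\mathcal M_1(V)<\infty$. Let $V\subset\ell^2$ be the closed convex hull of the points $\pm a_ne_n$, $n\ge3$, where $a_n^{-2}=2\log n+2\log\log n$. Let $\theta=0$, $\sigma=1$ and $g_n=\langle e_n,X\rangle$. Then $\limsup a_n|g_n|=1$ almost surely, and $\mathcal M_1(V)<\infty$. Since $\sum\mathbf P\{a_n|g_n|>1\}<\infty$, the event $\sup a_n|g_n|\le1$ has positive probability. On it, a maximizing sequence can be chosen among the points $\pm a_ne_n\to0$. Thus $\hat\theta=0$, whereas $K(0)=\infty$.

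*Proof of Theorem 2.* Let $\alpha=\arccos\rho\in(0,\pi/2]$, so that $\alpha^2\le\pi^2(1-\rho)/4$. After normalization, Lemma 3 with $c=3/8$ and Markov's inequality give

$$\mathbf P\Big\{\|\hat\theta(\xi_1)-\hat\theta(\xi_2)\|^2\ge\tfrac83\alpha^2\sigma(\sigma u+2C)\Big\}\le e^{-u}.$$

Since $\frac83\alpha^2\le\frac23\pi^2(1-\rho)<9(1-\rho)$, part (a) follows.

For (b), apply (a) to $V\cap B(\theta,r)$, with $u+3$ in place of $u$ and with $C=rC_2$, as (1) permits. By Lemma 2 and the choice of $r$, passing from this set to $V$ changes each of the two estimates with probability at most $e^{-u-3}$. The total probability is at most $3e^{-u-3}<e^{-u}$. ∎
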